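# Critical speeds for teams of pursuers in visibility-based surveillance-evasion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a surveillance-evasion game around a bounded convex obstacle in $\mathbb R^d$, with homogeneous isotropic dynamics and unlimited range of vision. A team of pursuers wins if, at every time, one of them sees the evader. We ask how slow the pursuers may be, and show that the answer depends on the regularity of the obstacle. In the plane, two motionless pursuers win as soon as the obstacle has a corner. Around a smooth obstacle they need a positive speed ratio, which we compute when the obstacle is strictly convex or centrally symmetric. For the ball in $\mathbb R^d$ we prove a sharp transition at the ratio $2/\pi$. At or below it, $d+1$ pursuers are needed, as if they could not move. Above it, a number of pursuers independent of $d$ is enough. By contrast, around a slightly rounded cube the team must grow linearly with $d$ at every fixed ratio below one, although two motionless pursuers suffice for the cube itself.

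## 1 Introduction

We study the problem of keeping an adversarial target in sight with a team of observers, when an obstacle blocks both motion and vision. The target is called the *evader* and the observers are called the *pursuers*. In the terminology of Isaacs [7], the *game of degree* asks for the time to occlusion under optimal play, which is the *value* of the game. The *game of kind* asks only whether this time is finite.

Esteve-Yagüe and Tsai [4] formulated this game for teams in the plane, and analysed the case of one pursuer and one evader near the end of the game. They found a dichotomy. At the limit of the usable part of the boundary of the target set, the profile of the value is continuous if the obstacle is smooth and uniformly convex, and it jumps if the obstacle has a corner. This is a local statement about the game of degree. Our question is whether the regularity of the obstacle also decides the game of kind for a team: *how many pursuers are needed, and how slow can they be?*

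Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a non-empty, bounded, open and convex obstacle, and let $\mathcal D:=\mathbb R^d\setminus\Omega$ be the free domain. One evader $E$ and $k$ pursuers $P=(P_1,\dots,P_k)$ move in $\mathcal D$ according to

$$\dot E=\gamma_e\,a(t),\qquad \dot P_j=\gamma_p\,b_j(t),\qquad |a|,|b_j|\le1 .$$

We rescale time so that $\gamma_e=1$, and write $\rho:=\gamma_p/\gamma_e$. The target set is

$$\mathcal T:=\{(E,P)\in\mathcal D^{k+1}:\ [E,P_j]\cap\Omega\neq\emptyset\ \text{ for all } j\}.$$

Denoting the value by $V(E,P)$, we say that *the pursuers can win* if $V(E,P)=+\infty$ for some initial position. The objects of this work are

$$\rho_k(\Omega):=\inf\{\rho:\ k\text{ pursuers can win}\},\qquad N(\Omega,\rho):=\min\{k:\ k\text{ pursuers can win}\}.$$

Most analytical work on this game concerns one pursuer, either around a corner [14] or around a disc [3]. Takei, Tsai, Zhou and Landa [13] solve an open-loop version numerically. Ly and Tsai [11] compute victory domains around a disc, observe that a single pursuer has to be fast enough, and propose heuristic strategies for teams. The closest question that we know of is studied by Laguna and Bhattacharya [8], who relate the speed ratio to the number of guards moving on diagonals of a triangulated polygon. The case $\rho=0$ belongs to the classical theory of illumination and visibility of convex bodies [12], where the number $d+1$ is well known.

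Two other lines of work are related. Our game reduces to chasing half-spaces with several servers of bounded speed, a variant of the problem of Friedman and Linial [5]. In a different game, two cops as fast as the robber can approach him on a sphere of any dimension [6]. We are not aware of an earlier determination of a critical speed for a team of slower pursuers around a smooth obstacle.

Section 2 presents the results. In Section 3 we define the value and reduce the game to the boundary of the obstacle. Section 4 treats general smooth obstacles, Section 5 the ball, and Section 6 corners and their rounding. Section 7 lists what remains open, and Appendix A contains an estimate used in Section 5.

## 2 Main contributions

We call $\Omega$ *smooth* if $\partial\Omega$ is $C^1$, and then write $\mathbf n(x)$ for the outer unit normal. For a unit vector $u$, the support function, the width and the face in direction $u$ are

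$$h(u):=\max_{x\in\overline\Omega}x\cdot u,\qquad w(u):=h(u)+h(-u),\qquad F(u):=\{x\in\partial\Omega:\ x\cdot u=h(u)\}.$$

Let $\operatorname{dist}_{\partial\Omega}$ be the geodesic distance on $\partial\Omega$, let $D$ be the corresponding diameter, and let $w_{\min}:=\min_u w(u)$. The relevant quantity compares the way through the obstacle with the way around it:

$$\Lambda(\Omega):=\inf_{|u|=1}\frac{w(u)}{\ell(u)},\qquad \ell(u):=\operatorname{dist}_{\partial\Omega}\big(F(u),F(-u)\big).$$

**Theorem 1.** *Let $\Omega\subset\mathbb R^d$ be a smooth convex obstacle.*

1. *It holds that $0<w_{\min}/(2D)\le\rho_d(\Omega)\le\Lambda(\Omega)$.*
2. *If $d=2$, then $\rho_1(\Omega)=1$.*
3. *If $d=2$ and $\Omega$ is strictly convex or centrally symmetric, then*
$$\rho_2(\Omega)=\Lambda(\Omega)<1 .$$
*Moreover, there is $C$, depending only on $\Omega$, such that $V(E,P)\le\operatorname{dist}(E,\Omega)+C$ for two pursuers with $\rho<\Lambda(\Omega)$. In the strictly convex case this bound also holds for $\rho=\Lambda(\Omega)$.*

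For a centrally symmetric planar obstacle of perimeter $L$, we shall see that $\Lambda=2w_{\min}/L$. For the disc this equals $2/\pi$. Our main result shows that, for the unit ball $B^d$, the same constant separates two very different regimes.

**Theorem 2.** *Let $\Omega=B^d$, with $d\ge2$.*

1. *It holds that $\rho_d(B^d)=2/\pi$. If $k\le d$ and $\rho\le2/\pi$, then $V(E,P)\le\operatorname{dist}(E,\Omega)+\pi$.*
2. *For every integer $m\ge4$, regardless of the dimension,*
$$\rho_{2m}(B^d)\le\frac{2}{\pi\cos\frac{\pi+2}{m}} .$$
3. *For $k\le d-1$, setting $\varepsilon_k:=(18(k+1))^{-3^{k+1}}$,*
$$\rho_k(B^d)\ge\frac1{\pi/2-\varepsilon_k}>\frac2\pi .$$

**Remark 1** (Size of the team). Since $d+1$ motionless pursuers can always win (Theorem 4), there is an absolute constant $C$ such that

$$N(B^d,\rho)=d+1\quad\text{if }\rho\le\tfrac2\pi,\qquad\qquad N(B^d,\rho)\le\min\Big\{d,\ \frac{C}{\sqrt{\rho-2/\pi}}\Big\}\quad\text{if }\tfrac2\pi<\rho\le1 .$$

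For instance, 24 pursuers with $\rho=0.7$ can win in every dimension. By the third statement, $\sup_d N(B^d,\rho)\to\infty$ as $\rho\downarrow2/\pi$.

In the strategy behind Theorem 1, the position of each pursuer is a function of the position of the evader. The strategy behind Theorem 2(2) uses a clock and the past of the trajectory. The next result shows that strategies of the first kind cannot give a bound independent of the dimension.

**Theorem 3.** *Let $0<\rho<1$, and let $f_1,\dots,f_k:\partial B^d\to\mathbb R^d\setminus B^d$ be $\rho$-Lipschitz for the geodesic distance. If every $x\in\partial B^d$ is visible from some $f_j(x)$, then*

$$k\ge d-1-\frac{35\log k}{(1-\rho)^2}.$$

Finally we turn to corners, that is, boundary points with more than one outer normal. The first statement below is an elementary fact of static visibility, included for comparison.

**Theorem 4.**

1. *Around any convex obstacle, $d+1$ motionless pursuers can win. Two motionless pursuers can win if $\Omega$ is a polytope, or if $d=2$ and $\Omega$ has a corner.*
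2. *Let $\Omega_\eta:=(-1,1)^d+\eta B^d$ with $0<\eta\le d^{-1/2}$. Then, for every $k$,*
$$\rho_k(\Omega_\eta)\ge1-3\sqrt{(k+1)/d}.$$
*In particular, $N(\Omega_\eta,\rho)\ge(1-\rho)^2d/9-1$ for every $\rho<1$.*

**Remark 2** (The dichotomy). By Theorems 1 and 4, a planar convex obstacle has $\rho_2=0$ if and only if it has a corner. The outcome is therefore unstable under rounding. For the square $\rho_2=0$, whereas $\rho_2(\Omega_\eta)=(2+2\eta)/(4+\pi\eta)>1/2$ for every $\eta>0$. In high dimension, an arbitrarily small rounding of the cube turns a team of two into a team of size proportional to $d$.

## 3 Preliminaries

### 3.1 Game set-up

We assume without loss of generality that $0\in\Omega$. Admissible trajectories are curves in $\mathcal D$, which are $1$-Lipschitz for the evader and $\rho$-Lipschitz for each pursuer. The game ends at the first time $t^*$ at which $(E(t),P(t))\in\overline{\mathcal T}$. For an initial position outside $\mathcal T$, this is the first hitting time of the relative boundary $\partial\mathcal T$, as in [4].

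A *non-anticipating strategy* $\alpha$ assigns a trajectory of the evader to each trajectory of the team, in such a way that $\alpha[P]$ on $[0,t]$ depends only on $P$ on $[0,t]$. The value is

$$V(E,P):=\inf_\alpha\ \sup_{P(\cdot)}\ t^*\big(\alpha[P(\cdot)],P(\cdot)\big).$$

If the pursuers can win, they still can when $\rho$ or $k$ is increased. Every strategy of the evader described below begins with a straight run to the nearest point of $\partial\Omega$, which takes time $\operatorname{dist}(E,\Omega)$.

### 3.2 Reduction to the boundary of the obstacle

We repeatedly use the following observation:

$$E\cdot u\ge h(u)\ \text{ and }\ P_j\cdot u\ge h(u)\quad\Longrightarrow\quad[E,P_j]\cap\Omega=\emptyset. \tag{3.1}$$

For a smooth obstacle and an evader on its boundary, there is a converse.

**Lemma 1.** *Let $\Omega$ be smooth, $x\in\partial\Omega$ and $u=\mathbf n(x)$. If $P_j\cdot u<h(u)$ for all $j$, then $(x,P)\in\mathcal T$. If $\Omega$ is also strictly convex and $P_j\cdot u\le h(u)$ for all $j$, then $(x,P)\in\overline{\mathcal T}$.*

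*Proof.* If $[x,P_j]$ misses $\Omega$, some hyperplane separates the two sets. It supports $\Omega$ at $x$, so its normal is $u$, and $P_j\cdot u\ge h(u)$. This proves the first claim.

For the second, suppose that $P_j\cdot u=h(u)$. By strict convexity, either $P_j\notin\overline\Omega$ or $P_j=x$. In both cases $P_j$ is a limit of points $y\in\mathcal D$ with $y\cdot u<h(u)$, and the first claim applies. ∎

The next lemma allows the pursuers to play against the projection of the evader onto $\partial\Omega$.

**Lemma 2.** *Let $\Omega$ be smooth, $x_0\in\partial\Omega$ and $\rho,\mu>0$. Suppose that to each $1$-Lipschitz curve $x:[0,\infty)\to\partial\Omega$ starting at $x_0$ we can assign $\rho$-Lipschitz curves $Q_1,\dots,Q_k$ in $\mathcal D$, with $Q_j(t)$ depending only on $x|_{[0,t]}$, such that*

$$\max_j\ Q_j(t)\cdot\mathbf n(x(t))\ge h(\mathbf n(x(t)))+\mu\qquad\forall t\ge0 .$$

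*Then $V(x_0,Q(0))=+\infty$.*

*Proof.* The nearest-point projection $\Pi:\mathcal D\to\partial\Omega$ is $1$-Lipschitz. The map $\nu:=\mathbf n\circ\Pi$ is continuous, and $E\cdot\nu(E)\ge h(\nu(E))$ on $\mathcal D$. Hence the set

$$U:=\{(E,P):\ \max_jP_j\cdot\nu(E)>h(\nu(E))\}$$

is relatively open. It misses $\mathcal T$ by (3.1), so it misses $\overline{\mathcal T}$.

Fix a strategy $\alpha$ and let $\tau:=\mu/(2\rho)$. We look for trajectories with $E=\alpha[P]$ and $P_j(t)=Q_j(\max\{t-\tau,0\})$, where $Q$ is assigned to $x=\Pi E$. The curve $P$ on $[0,i\tau]$ determines $E$ on $[0,i\tau]$, which in turn determines $P$ on $[0,(i+1)\tau]$. So such trajectories exist, by induction on $i$. Since $|P_j(t)-Q_j(t)|\le\mu/2$, the position stays in $U$ forever. ∎

## 4 Critical speeds for smooth obstacles

We begin with a strategy for $d$ pursuers. They stand far away in a hyperplane and translate it, so that it clears the obstacle whenever the evader reaches one of the two faces parallel to it.

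**Proposition 1.** *Let $\Omega$ be smooth. If $\rho\,\ell(u)>w(u)$ for some unit vector $u$, then $d$ pursuers can win.*

*Proof.* Set $4\mu:=\rho\,\ell(u)-w(u)$ and, for $x\in\partial\Omega$,

$$f(x):=h(u)+2\mu-\rho\operatorname{dist}_{\partial\Omega}(x,F(u)),\qquad G(x):=f(x)\,u\cdot\mathbf n(x)-h(\mathbf n(x)).$$

We have $f=h(u)+2\mu$ on $F(u)$, and $f\le-h(-u)-2\mu$ on $F(-u)$. Thus the continuous function $G$ satisfies $G(x)\ge2\mu$ whenever $\mathbf n(x)=\pm u$.

Let $v_1,\dots,v_d$ be unit vectors forming a regular simplex centred at the origin of $u^\perp$. The function $\psi(x):=\max_jv_j\cdot\mathbf n(x)$ is continuous and non-negative, and it vanishes only where $\mathbf n(x)=\pm u$. It therefore has a positive lower bound on the compact set $\{G\le\mu\}$. Hence $G+R\psi\ge\mu$ on $\partial\Omega$ for all large $R$.

Take $R$ so large that, in addition, $\Omega\subset B(0,R)$. Then the curves $Q_j(t):=Rv_j+f(x(t))\,u$ satisfy the hypotheses of Lemma 2. ∎

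The evader answers by threatening two destinations at once, a standard device in games of escape (see for instance [1]).

**Lemma 3.** *Let $\Omega$ be smooth, $k\le d$ and $x\in\partial\Omega$. Write $s(u):=\operatorname{dist}_{\partial\Omega}(x,F(u))$, and assume that*

$$\rho\,\big(s(u)+s(-u)\big)<w(u)\qquad\text{for all unit vectors }u.$$

*Then $V(x,P)\le D$ for all $P$. If $\Omega$ is strictly convex, the non-strict inequality suffices.*

*Proof.* Choose a unit vector $u$ orthogonal to the at most $d-1$ vectors $P_j-P_1$, so that $P_j\cdot u=c$ for all $j$. By hypothesis, at least one of

$$c+\rho\,s(u)<h(u),\qquad -c+\rho\,s(-u)<h(-u)$$

holds. The evader runs along a shortest path in $\partial\Omega$ to the corresponding face. By Lemma 1, the game has ended on arrival. The non-strict case is identical. ∎

In the plane, the evader can force the pursuers to pass the watch from one to the other. This rests on the following lemma.

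**Lemma 4.** *Let $\Omega\subset\mathbb R^2$ be smooth, with perimeter $L$, and let $x(t)$ go $m$ times around $\partial\Omega$ at unit speed. If a $\rho$-Lipschitz curve $Q$ satisfies $Q(t)\cdot\mathbf n(x(t))\ge h(\mathbf n(x(t)))$ on $[0,mL]$, then $\rho\ge1-\frac1{2m}$.*

*Proof.* For each unit vector $u$, the curve $x$ visits $F(u)$ and $F(-u)$ alternately, $m$ times each. At these visits, $Q\cdot u\ge h(u)$ and $Q\cdot u\le-h(-u)$ respectively. Hence

$$\int_0^{mL}|\dot Q\cdot u|\,dt\ge(2m-1)\,w(u).$$

We integrate over the unit circle, using $\int|v\cdot u|\,du=4|v|$ and Cauchy's formula $\int w(u)\,du=2L$. This gives $4\rho mL\ge2(2m-1)L$. ∎

*Proof of Theorem 1.* *Step 1: The first two statements.* The first follows from Proposition 1 and Lemma 3, since $s(\pm u)\le D$.

For the second, Lemmas 1 and 4 show that an evader running around the obstacle escapes from one pursuer with $\rho<1$. If $\rho>1$, Lemma 2 applies to $Q(t)=\rho\,x(t)$, with $\mu=(\rho-1)\min h$.

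*Step 2: A geometric inequality.* Under the hypotheses of the third statement, we claim that $\Lambda<1$ and that

$$\Lambda\operatorname{dist}_{\partial\Omega}(x,F(-u))\le w(u)\qquad\text{for all }x\in\partial\Omega,\ u=\mathbf n(x). \tag{4.1}$$

If $\Omega$ is strictly convex, then $F(u)=\{x\}$, and (4.1) follows from the definition of $\Lambda$. Moreover $\ell(u)>w(u)$, because an arc of $\partial\Omega$ is longer than its chord.

Suppose now that $\Omega$ is centrally symmetric. Any two boundary points are within geodesic distance $L/2$. Also, $\ell(u)=L/2$ whenever $F(u)$ is a point, which is the case for all but countably many $u$. By the continuity of $w$, we get $\Lambda=2w_{\min}/L$. This gives (4.1), and Cauchy's formula gives $\Lambda\le2/\pi$.

*Step 3: Forcing a handover.* Let $\rho\le\Lambda$, and fix $m$ with $1-\frac1{2m}>\Lambda$. After reaching $\partial\Omega$, the evader runs around it at unit speed. Counting time from that moment, consider the continuous functions

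$$g_j(t):=P_j(t)\cdot\mathbf n(E(t))-h(\mathbf n(E(t))),\qquad j=1,2.$$

Suppose that the evader completes $m$ laps without ending the game. By Lemma 1, the closed sets $\{g_1\ge0\}$ and $\{g_2\ge0\}$ cover $[0,mL]$. By Lemma 4, neither is the whole interval. Since the interval is connected, they intersect. So either the game ends by time $mL$, or there is a first time $\tau\le mL$ at which $g_1\ge0$ and $g_2\ge0$.

*Step 4: Conclusion.* At time $\tau$, the evader stops circling and takes a shortest path to $F(-u)$, where $u=\mathbf n(E(\tau))$. This rule is non-anticipating. Both pursuers satisfy $P_j(\tau)\cdot u\ge h(u)$. By (4.1), on the evader's arrival they satisfy

$$P_j\cdot(-u)\le-h(u)+\frac\rho\Lambda\,w(u)\le h(-u),$$

and the last inequality is strict if $\rho<\Lambda$. Lemma 1 gives the bound on $V$ with $C=(m+\frac12)L$. Together with Proposition 1, this proves $\rho_2=\Lambda$. ∎

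## 5 Critical speeds around a ball

Throughout this section $\Omega=B^d$, so that $h\equiv1$ and $\mathbf n(x)=x$.

*Proof of Theorem 2(1).* We have $w\equiv2$, $\ell\equiv\pi$ and $D=\pi$. Moreover, $s(u)+s(-u)=\pi$ for every $x$ and $u$. The result follows from Proposition 1 and Lemma 3. ∎

### 5.1 A strategy that does not depend on the dimension

A slower pursuer cannot watch the evader forever, but it can be in the right half-space at a time fixed in advance. Several pursuers can then work in shifts. We first describe one shift for an auxiliary point of unit speed, which is allowed to cross the obstacle.

**Lemma 5.** *Let $x:[0,\pi]\to\partial B^d$ be $1$-Lipschitz, and define*

$$q(s):=\sin s\;x(s)+2\int_0^s\max\{-\cos r,0\}\,x(r)\,dr,\qquad s\in[0,\pi].$$

*Then $q$ is $1$-Lipschitz, $q(0)=0$, $|q|\le3$ and $|q(\pi)|\le2$. Moreover,*

$$q(\pi-\delta)\cdot x(\pi-\delta)\ge\frac\pi2\cos\delta\qquad\forall\,\delta\in[0,\pi/2]. \tag{5.1}$$

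On $[0,\pi/2]$, the point $q$ stays on the radius through $x$, as in the classical strategy of the lion [10]. The integral term acts on $[\pi/2,\pi]$, and raises the guaranteed value of $q\cdot x$ from $1$ to $\pi/2$.

*Proof.* The bounds on $|q|$ are immediate. For almost every $s$,

$$\dot q=|\cos s|\,x+\sin s\,\dot x .$$

Since $|x|=1$, we have $x\cdot\dot x=0$. Therefore $|\dot q|^2\le\cos^2s+\sin^2s=1$.

Let $s=\pi/2+\theta$, with $\theta\in[0,\pi/2]$. For $0\le r\le\theta$, the geodesic distance between $x(\pi/2+r)$ and $x(s)$ is at most $\theta-r$. So their inner product is at least $\cos(\theta-r)$, and

$$q(s)\cdot x(s)\ge\cos\theta+2\int_0^\theta\sin r\,\cos(\theta-r)\,dr=\cos\theta+\theta\sin\theta .$$

With $\theta=\pi/2-\delta$, the right-hand side equals $\frac\pi2\cos\delta+(\sin\delta-\delta\cos\delta)$. The last bracket is non-negative. ∎

*Proof of Theorem 2(2).* *Step 1: The shifts.* Let $x(\cdot)$ be a $1$-Lipschitz curve on the sphere, extended by $x(t)=x_0$ for $t<0$. Set $T:=\pi+2$ and $\delta:=T/m$. Since $m\ge4$, we have $\delta<\pi/2$.

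For $i=1,\dots,m$, define a curve $q_i$ as follows. For each $t_0\in i\delta+T\mathbb Z$, it follows on $[t_0,t_0+\pi]$ the curve that Lemma 5 associates with $x(t_0+\cdot)$. On $[t_0+\pi,t_0+T]$ it returns to the origin along a segment, at constant speed.

Since $|q_i(t_0+\pi)|\le2$, each $q_i$ is $1$-Lipschitz. It is bounded by $3$, and $q_i(t)$ depends only on $x$ up to time $t$. The intervals $[t_0+\pi-\delta,\,t_0+\pi]$, taken over all $i$ and $t_0$, cover the real line. So (5.1) gives

$$\max_i\ q_i(t)\cdot x(t)\ge\frac\pi2\cos\delta\qquad\forall t .$$

*Step 2: Avoiding the obstacle.* Fix a vector $v$ with $|v|=3\rho+1$, and replace each auxiliary point by two pursuers,

$$Q_i^\pm(t):=\rho\,q_i(t)\pm v .$$

These $2m$ curves are $\rho$-Lipschitz and stay in $\mathcal D$. Moreover,

$$\max_{i,\pm}\ Q_i^\pm\cdot x=\rho\max_i\,q_i\cdot x+|v\cdot x|\ge\frac{\pi\rho}2\cos\delta .$$

If the right-hand side exceeds $1$, Lemma 2 shows that the pursuers can win. ∎

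### 5.2 Fewer than $d$ pursuers

The evader now makes $k+2$ runs of rapidly decreasing length, each in a direction in which no pursuer has a head start. If the pursuers survive, these directions are almost orthogonal, and there is no room for so many of them.

*Proof of Theorem 2(3).* Write $\varepsilon=\varepsilon_k$. It suffices to show that $V$ is finite everywhere when $\rho=(\pi/2-\varepsilon)^{-1}$.

*Step 1: A necessary condition for survival.* The evader reaches the sphere at a point $x_0$, at time $s_0$. Fix a linear subspace $M\ni x_0$ of dimension $k+1\le d$. From now on, the evader stays on the unit sphere of $M$. Let $X_j$ be the orthogonal projection of $P_j/\rho$ onto $M$, which is a $1$-Lipschitz curve.

By Lemma 1, the game ends if the evader is at a point $n$ with $\max_jX_j\cdot n\le\pi/2-\varepsilon$. From a point $x$, the evader reaches $n$ in time $\pi/2-\arcsin(x\cdot n)$. So the evader can end the game within time $\pi$ unless

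$$\max_j\ X_j\cdot n>\arcsin(x\cdot n)-\varepsilon\qquad\text{for all unit vectors }n\in M. \tag{5.2}$$

*Step 2: The strategy.* Set

$$A:=324(k+1)^2,\qquad t_1:=1,\qquad t_{i+1}:=t_i^3/A,\qquad s_i:=s_{i-1}+t_i .$$

Then $t_{k+2}=(18(k+1))^{1-3^{k+1}}\ge\varepsilon$.

At time $s_{i-1}$, the evader is at a point $x_{i-1}$ and tests (5.2). If it fails, the evader ends the game as in Step 1. If it holds, the evader chooses a unit vector $e_i\in M$ orthogonal to the $k$ vectors $x_{i-1}$ and $X_j-X_1$, $j=2,\dots,k$. Then $X_j(s_{i-1})\cdot e_i=c_i$ for all $j$, and we fix the sign of $e_i$ so that $c_i\le0$. Taking $n=e_i$ in (5.2) gives $c_i>-\varepsilon$. The evader then runs along a great circle, for time $t_i$, to

$$x_i:=\cos t_i\;x_{i-1}+\sin t_i\;e_i .$$

*Step 3: One of the tests fails.* Suppose that (5.2) holds at all the times $s_0,\dots,s_{k+1}$, so that $e_1,\dots,e_{k+2}$ are defined. Fix $1\le i<l\le k+2$, and set $\sigma:=2t_{i+1}$. Then

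$$0\le s_{l-1}-s_i\le\sigma,\qquad\varepsilon\le\sigma/2,\qquad\sigma\le t_i/2 .$$

At time $s_{l-1}$ we have $x_{l-1}\cdot e_l=0$ and $|X_j\cdot e_l|\le\varepsilon$. Since all the curves are $1$-Lipschitz, at time $s_i$ we have

$$x_i\cdot e_i=\sin t_i,\qquad X_j\cdot e_i\le t_i,\qquad|x_i\cdot e_l|\le\sigma,\qquad|X_j\cdot e_l|\le\tfrac32\sigma .$$

Lemma 6 in Appendix A now gives

$$(e_i\cdot e_l)^2\le\frac{144\,\sigma}{t_i^3}=\frac{288}{A}<\frac1{(k+1)^2}.$$

The Gram matrix of $e_1,\dots,e_{k+2}$ is thus strictly diagonally dominant, and these vectors are linearly independent. This contradicts $\dim M=k+1$. Hence one of the tests fails, and $V\le\operatorname{dist}(E,\Omega)+2+\pi$. ∎

### 5.3 Strategies without memory

We use concentration of measure, in the manner of Milman's proof of Dvoretzky's theorem. The precise statement is the following [9, Chapter 5]. Let $g$ be $K$-Lipschitz on the unit sphere of $\mathbb R^m$, $m\ge2$, with mean $\bar g$. Then, for $r>0$, the set $\{g\ge\bar g+r\}$ has normalised measure at most $\exp\big(-(m-1)r^2/(2K^2)\big)$.

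*Proof of Theorem 3.* Fix $x_0\in\partial B^d$. Let $M$ be the orthogonal complement of $f_1(x_0),\dots,f_k(x_0)$, and let $m:=\dim M\ge d-k$. If $m\le1$ there is nothing to prove. Otherwise, on the unit sphere of $M$, consider

$$g_j(x):=f_j(x)\cdot x=\big(f_j(x)-f_j(x_0)\big)\cdot x .$$

Since $|f_j(x)-f_j(x_0)|\le\pi\rho$, each $g_j$ is $(1+\pi)$-Lipschitz. Along a great circle $x(t)$ of unit speed we have $x=-\ddot x$, so integration by parts gives

$$\int_0^{2\pi}g_j(x(t))\,dt=\int_0^{2\pi}\frac{d}{dt}f_j(x(t))\cdot\dot x(t)\,dt\le2\pi\rho .$$

Averaging over great circles yields $\bar g_j\le\rho$. By Lemma 1, the sets $\{g_j\ge1\}$ cover the sphere. Therefore

$$1\le k\exp\Big(-\frac{(m-1)(1-\rho)^2}{2(1+\pi)^2}\Big).$$

The result follows from $2(1+\pi)^2<35$ and $m\ge d-k$. ∎

## 6 Corners and their rounding

*Proof of Theorem 4(1).* Let $\mathcal N$ be a compact set of unit vectors such that every $E\in\mathcal D$ satisfies $E\cdot u\ge h(u)$ for some $u\in\mathcal N$. Suppose that $v_1,\dots,v_k$ are unit vectors with $\max_jv_j\cdot u>0$ on $\mathcal N$.

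For large $R$, the points $P_j:=Rv_j$ lie in $\mathcal D$ and satisfy $\max_jP_j\cdot u\ge h(u)+1$ on $\mathcal N$. By (3.1), we have $(E,P')\notin\mathcal T$ for all $E\in\mathcal D$ and all $P'$ near $P$. So pursuers standing at $P$ win. It remains to choose $\mathcal N$ and the $v_j$.

- For a general obstacle, take the whole sphere and the $d+1$ vertices of a regular simplex centred at the origin.
- For a polytope, take the normals of the facets, and $v_1=-v_2$ orthogonal to none of them.
- At a planar corner $x^*$, the outer normals form an arc with endpoints $u_1\ne u_2$ and length less than $\pi$. If $(E-x^*)\cdot u\ge0$ for some $u$ in this arc, the same holds for $u_1$ or $u_2$. So we may take for $\mathcal N$ the complement of the open arc. It is the union of two closed arcs of length less than $\pi$, and we let $v_1,v_2$ be their midpoints. ∎

For the rounded cube, the evader needs a normal direction that is orthogonal to all the pursuers and is attained nearby. We find it at a vertex of a polytope, following the rounding idea of Beck and Fiala [2].

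*Proof of Theorem 4(2).* The obstacle $\Omega_\eta$ is smooth, and $h(u)=\|u\|_1+\eta$. Set $\epsilon:=\sqrt{(k+1)/d}$. We may assume that $\epsilon<1/3$, and we show that the evader wins if $\rho\le1-3\epsilon$. Write $\mathbf 1=(1,\dots,1)$. The evader first goes to $x_0:=(1+\eta/\sqrt d)\mathbf 1$. Let $P_j$ denote the positions of the pursuers at that time.

*Step 1: The direction.* The polytope

$$\Big\{z\in[0,1]^d:\ \sum_iz_i=\epsilon d,\quad P_j\cdot(\epsilon\mathbf 1-z)=0\ \text{ for all }j\Big\}$$

contains $\epsilon\mathbf 1$. Let $z$ be one of its vertices. As there are $k+1=\epsilon^2d$ equations, at most $\epsilon^2d$ coordinates of $z$ lie in $(0,1)$. The number of coordinates equal to $1$ is therefore between $\epsilon(1-\epsilon)d$ and $\epsilon d$.

Set $v:=\epsilon\mathbf 1-z$ and $S:=\{i:v_i<0\}$. Using $\sum_iv_i=0$, we obtain

$$|S|\le\epsilon(1+\epsilon)d,\qquad\|v\|_1=2\sum_{i\in S}|v_i|\ge2\epsilon(1-\epsilon)^2d,\qquad|v|^2=\sum_iz_i^2-\epsilon^2d\le\epsilon d .$$

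Thus $u:=v/|v|$ satisfies

$$P_j\cdot u=0\quad\text{for all }j,\qquad h(u)>2(1-\epsilon)^2\sqrt{\epsilon d}. \tag{6.1}$$

*Step 2: The path.* Let $y$ be the vertex of the cube with $y_i=-1$ exactly for $i\in S$. Then $y+\eta u\in F(u)$. Choose $i\notin S$, and let $\mathbf e_i$ be the corresponding coordinate vector.

The evader follows a circular arc around $\mathbf 1$ from $x_0$ to $\mathbf 1+\eta\mathbf e_i$, then the segment to $y+\eta\mathbf e_i$, and then a circular arc around $y$ to $y+\eta u$. This path lies in $\partial\Omega_\eta$, and its length is at most $2\sqrt{|S|}+\pi\eta$.

Since $\epsilon\ge\sqrt{2/d}$ and $\epsilon d\ge2/\epsilon>6$, we have $\epsilon\sqrt{\epsilon d}\ge\sqrt{12/d}\ge\pi\eta$. The length is therefore at most

$$2\sqrt{\epsilon(1+\epsilon)d}+\epsilon\sqrt{\epsilon d}\le2(1+\epsilon)\sqrt{\epsilon d}.$$

*Step 3: Conclusion.* Note that $(1-3\epsilon)(1+\epsilon)\le(1-\epsilon)^2$. By (6.1), every pursuer satisfies $P_j\cdot u<h(u)$ on the evader's arrival. By Lemma 1, the game has ended. ∎

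## 7 Summary and conclusion

The distinction between smooth obstacles and corners, which governs the boundary profile of the value in [4], also governs the game of kind for a team around a convex obstacle. One corner allows two motionless pursuers to win in the plane, while a smooth boundary imposes a positive critical speed on them. Around a ball, motion saves no pursuer up to the ratio $2/\pi$, and beyond this ratio it removes the dependence on the dimension. The rounded cube shows that smoothness alone does not give such a dimension-free bound for slower pursuers.

Two questions remain open. First, the bounds in Theorem 2(2) and 2(3) show that $\sup_d\rho_k(B^d)$ tends to $2/\pi$ from above without reaching it, but they are far apart and do not determine the rate. Second, we have proved $\rho_d=\Lambda$ only for balls, and for smooth planar obstacles that are strictly convex or centrally symmetric. We do not know whether it holds for all smooth strictly convex obstacles when $d\ge3$, where the handover argument of Section 4 does not apply.

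## Appendix A. Auxiliary lemma for Section 5

**Lemma 6.** *Let $0<t\le1$, $0<\sigma\le t/2$ and $0\le\varepsilon\le\sigma/2$. Let $x,e,u$ be unit vectors of a Euclidean space $M$, and let $X_1,\dots,X_k\in M$ satisfy (5.2). Assume that, for all $j$,*

$$x\cdot e=\sin t,\qquad X_j\cdot e\le t,\qquad|x\cdot u|\le\sigma,\qquad|X_j\cdot u|\le\tfrac32\sigma .$$

*Then $(e\cdot u)^2\le144\,\sigma/t^3$.*

*Proof.* Set $\beta:=e\cdot u$, $v:=e-\beta u/2$ and $\lambda:=|v|$. Then $\lambda^2=1-\frac34\beta^2\in[\frac14,1]$. The hypotheses give

$$X_j\cdot v\le t+\tfrac34\sigma,\qquad\lambda\ge x\cdot v\ge z:=\sin t-\tfrac12\sigma\ge\tfrac12t ,$$

where we used $\sin t\ge\frac56t$. We apply (5.2) with $n=v/\lambda$ and multiply by $\lambda$, to obtain

$$\lambda\arcsin(z/\lambda)\le t+\tfrac34\sigma+\varepsilon\le t+\tfrac54\sigma. \tag{A.1}$$

The power series $\arcsin z=z+z^3/6+\cdots$ has non-negative coefficients, and $\lambda\le1$. Hence

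$$\lambda\arcsin(z/\lambda)\ge\arcsin z+\frac{z^3}6\,(\lambda^{-2}-1)\ge\arcsin z+\frac{z^3\beta^2}8 .$$

The derivative of $\arcsin$ on $[0,\sin t]$ is at most $1/\cos1<2$, so $\arcsin z\ge t-\sigma$. Combining this with $z\ge t/2$ and (A.1), we conclude that $t^3\beta^2/64\le\frac94\sigma$. ∎

## References

[1] Z. Abel, H. Akitaya, E. D. Demaine, M. L. Demaine, A. Hesterberg, J. S. Ku and J. Lynch. Escaping a polygon. arXiv:2007.08965.

[2] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.

[3] S. Bhattacharya, T. Başar and N. Hovakimyan. A visibility-based pursuit-evasion game with a circular obstacle. *J. Optim. Theory Appl.* 171, 2016.

[4] C. Esteve-Yagüe and R. Tsai. Usable boundary for visibility-based surveillance-evasion games. arXiv:2308.09152.

[5] J. Friedman and N. Linial. On convex body chasing. *Discrete Comput. Geom.* 9, 1993.

[6] V. Iršič, B. Mohar and A. Wesolek. Cops and Robber game in higher-dimensional manifolds with spherical and Euclidean metric. *C. R. Math. Acad. Sci. Soc. R. Can.* 44, 2022.

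[7] R. Isaacs. *Differential Games*. Wiley, 1965.

[8] G. J. Laguna and S. Bhattacharya. Tracking mobile intruders in an art gallery: guard deployment strategies, fundamental limitations, and performance guarantees. arXiv:1807.08350.

[9] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[10] J. E. Littlewood. *A Mathematician's Miscellany*. Methuen, 1953.

[11] L. Ly and Y.-H. R. Tsai. Visibility optimization for surveillance-evasion games. arXiv:2010.09001.

[12] H. Martini and V. Soltan. Combinatorial problems on the illumination of convex bodies. *Aequationes Math.* 57, 1999.

[13] R. Takei, R. Tsai, Z. Zhou and Y. Landa. An efficient algorithm for a visibility-based surveillance-evasion game. *Commun. Math. Sci.* 12, 2014.

[14] R. Zou, H. Emadi and S. Bhattacharya. On the optimal policies for visibility-based target tracking. arXiv:1611.04613.
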